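\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\e}{\epsilon}
\begin{document}
\title{Approximating minimum routing cost spanning trees with near-linear work}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a connected undirected graph with $n$ vertices, $m$ edges and nonnegative edge weights. The {\sc Minimum Routing Cost Spanning Tree} (MRCT) problem is to find a spanning tree minimizing the sum of all pairwise distances. Fix $\e>0$. To our knowledge, no ratio bounded away from $2$ was known to be attainable in near-linear time.

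We give a randomized $(8/5+\e)$-approximation algorithm that runs in near-linear time on all graphs. On graphs excluding a fixed minor, such as planar graphs, we give a randomized $(1+\e)$-approximation algorithm that runs in linear time. The ratio $1+\e$ is also attained in near-linear time under bounded doubling dimension, and in $O(n^2)$ time on the distance matrix of points in $\ell_1$ or $\ell_2$ of any dimension. When the weights are polynomially bounded integers, all these algorithms can be parallelized with poly-logarithmic depth and work near-linear in $m$.

For metric graphs accessed through distance queries, we prove a sharp threshold. There is a constant $\beta$ such that $O(n\log n)$ queries suffice for a randomized $(\beta+\e)$-approximation, whereas every randomized $(\beta-\e)$-approximation needs $\Omega(n^2)$ queries. We characterize $\beta$ as an extremal ratio and show $15/11\le\beta\le 8/5$, but do not determine its value.
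\end{abstract}

\section{Introduction}
The routing cost of a spanning tree $T$ in a weighted graph $G=(V,E)$ is $\sum_{u,v\in V}d_T(u,v)$, where $d_T$ denotes distance in $T$. Minimizing it is the {\sc Minimum Routing Cost Spanning Tree} (MRCT) problem, which goes back to Hu \cite{Hu74} and is ${\cal NP}$-hard \cite{JLK78}. It arises in network design and in multiple sequence alignment \cite{WLB00}. In the product-requirement version (PROCT) \cite{WCT00a}, each vertex has a requirement $r(v)\ge0$, and the pair $(u,v)$ is counted $r(u)\,r(v)$ times. We write $n=|V|$ and $m=|E|$.

Wong \cite{Won80} shows that some shortest path tree is a $2$-approximation. Wu, Chao and Tang \cite{WCT00b} obtain the ratio $15/8$ in $O(n^3)$ time, $3/2$ in $O(n^4)$ time and $4/3+\e$ in polynomial time. For PROCT they obtain $1.577$ in $O(n^5)$ time \cite{WCT00a}. Both problems have polynomial-time approximation schemes \cite{WLB00,WCT00c}, in which the exponent of $n$ grows with $1/\e$. Hochuli, Holzer and Wattenhofer \cite{HHW14} give distributed algorithms with ratio about $2$.

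Chang and Lyuu \cite{CL07} point out that applications call for much faster algorithms, since networks change and inputs are large. They implement the $(4/3+\e)$-approximation in ${\cal RNC}$ for unary weights. Their circuit, however, examines all tuples of $\Theta(1/\e)$ vertices, so its work is $n^{\Theta(1/\e)}$. In this paper we ask what can be done when the total work has to be near-linear. The best ratio we are aware of in this setting is $2+\e$, obtained by growing shortest path trees from a few random roots.

We first describe our result for general graphs. For every constant $\e>0$, we compute an $(8/5+\e)$-approximation with $O(\log n)$ single-source shortest path computations (Theorem~\ref{general}). The running time is near-linear. For polynomially bounded integer weights, the algorithm has a parallel implementation with near-linear work and poly-logarithmic depth. The ratio is weaker than that of \cite{CL07}; the gain is in the work.

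We next turn to approximation schemes. On graphs excluding a fixed minor, and on graphs of bounded doubling dimension, a \emph{constant} number of shortest path computations yields a $(1+\e)$-approximation (Theorem~\ref{scheme}). For planar graphs the running time is $(1/\e)^{O(1/\e)}\,n$. For Euclidean, $\ell_1$ and Hamming distances in any dimension it is $2^{\mathrm{poly}(1/\e)}n^2$, which is linear in the size of the distance matrix. These schemes parallelize under the same restriction on the weights.

Finally, we consider metric graphs whose weights are read through queries. Let $\beta$ be the largest factor by which the optimum can grow if every tree edge has to touch a vertex of positive requirement. We show that the query complexity jumps from $O(n\log n)$ to $\Omega(n^2)$ exactly at the ratio $\beta$, and that $15/11\le\beta\le8/5$ (Theorem~\ref{threshold}). In particular, for small $\e$, the ratio $4/3+\e$ of \cite{CL07,WCT00b} cannot be reached without reading a constant fraction of the input.

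All our algorithms are Monte Carlo and apply to PROCT as well. They always output a spanning tree and meet their ratio with probability at least $9/10$. Keeping the best of several runs reduces the failure probability exponentially.

The main idea is to describe a near-optimal tree by a template of constant size whose nodes are placed in $G$. One shortest path computation under discounted weights turns any placement into a spanning tree. The difficulty is that the nodes compete for the vertices they serve, so they seem to require a joint search. For general graphs, we show that at a loss of $8/5$ only one node has to be searched for, and a second one can be drawn at random. For the special graphs, we divide the candidates into constantly many classes whose members serve the vertices almost equally well, although they may be far apart. Once the classes are guessed, dynamic programming finds the placement.

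Several ingredients come from earlier work. Describing good trees by small cores, and using trees with two centers, are due to Wu et al.\ \cite{WCT00a,WCT00b,WLB00}. Estimating differences of distances by sampling follows Indyk \cite{Ind99}. Our use of VC dimension is borrowed from the theory of coresets \cite{FL11}, and our bound for minor-free graphs is a variant of that of Chepoi, Estellon and Vax\`es \cite{CEV07}. The dynamic program is the usual one for Steiner trees of a given topology \cite{SR75}. The query lower bound is in the spirit of the one that Chen, Khanna and Tan \cite{CKT23} prove for metric Steiner trees.

Section~\ref{defs} fixes the notation. Sections~\ref{secgeneral}, \ref{secscheme} and~\ref{secquery} present the three results, and Section~\ref{conclusion} concludes. All proofs appear in the appendix.

\section{Notations and basic facts}\label{defs}
Throughout, $G=(V,E)$ is a connected undirected graph with a nonnegative edge-weight function $w$ and shortest path distance $d$. It is \emph{metric} if it is complete and $w=d$. Distinct vertices may be at distance zero.

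\begin{definition}
Let $\mu$ be a probability distribution on $V$. The cost of a spanning tree $T$ is
$$c(T)=\frac12\E_{u,v\sim\mu}d_T(u,v).$$
Its minimum is denoted $\OPT(d,\mu)$, or simply $\OPT$.
\end{definition}
Up to scaling, this is the MRCT objective when $\mu$ is uniform, and the PROCT objective when $\mu$ is proportional to $r$. We call $\mu(X)$ the \emph{mass} of $X\subseteq V$, and we write $f(x)=x(1-x)$. The following fact is standard.

\begin{fact}\label{load}
Root a spanning tree $T$ at $o$, and let $x_e$ be the mass below the edge $e$. Then
$$c(T)=\sum_{e\in T}w(e)f(x_e)\le\sum_{e\in T}w(e)\,x_e=\E_{v\sim\mu}d_T(v,o).$$
For some root, called a centroid, every $x_e$ is at most $1/2$.
\end{fact}

Our algorithms are built from one primitive.
\begin{definition}
A \emph{search} of accuracy $\eta\in[0,1]$ from a vertex $o$ returns a spanning tree in which the distance $\tilde d(o,v)$ from $o$ to each $v$ is at most $1+\eta$ times the true distance. We apply searches to $G$ with various weights, possibly after adding one vertex.
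\end{definition}

\begin{fact}\label{search}
A search can be performed in each of the following ways.
\begin{itemize}
\item[1.] With $\eta=0$, in $O(m+n\log n)$ time \cite{FT87}.
\item[2.] With $\eta=0$, in $O(n)$ time on graphs excluding a fixed minor \cite{TM09}.
\item[3.] With any constant $\eta>0$, deterministically on a PRAM with $m\log^{O(1)}n$ work and $\log^{O(1)}n$ depth, if the weights are polynomially bounded integers \cite{RGH22}.
\end{itemize}
\end{fact}
In item 3, zero weights can be removed by replacing each weight $a$ with $n^2a+1$.

Sequential bounds count arithmetic operations, and we allow the drawing of uniform random reals. In the parallel statements, weights and requirements are polynomially bounded integers. All searched weights, and all numbers compared with a random real, will then be rationals with polynomially bounded numerators and a polynomially bounded common denominator, so $O(\log n)$-bit words suffice. Our other operations are sums, minima, grouping, and computing root distances, root paths and subtree masses in trees. Each takes near-linear work and poly-logarithmic depth by standard methods \cite{JaJ92}.

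In the lemmas and proofs, $\e=1/q$ for an even integer $q\ge8$. We prove approximation ratios up to an additive $O(\e)$ with an absolute implied constant. The theorems follow by rescaling $\e$.

\section{A near-linear-work $(8/5+\e)$-approximation for MRCT}\label{secgeneral}
We begin with the description of trees that is used in all three results.

\begin{definition}
A \emph{template} is a tree on nodes $0,\ldots,k$, where $k<2q$, rooted at $0$. The parent of $j\ge1$ is $j^-$. The nodes carry nonnegative masses $a_j$ that are multiples of $\e$ and sum to $1$. For $j\ge1$, the total mass $y_j$ of the subtree of $j$ must lie in $[\e,1/2-\e]$.

A \emph{placement} $p$ consists of a template and vertices $p_0,\ldots,p_k\in V$. Its transport cost is
$$W(p)=\min\sum_j\sum_{v\in V}\mu_j(v)\,d(v,p_j),$$
where the minimum is over all ways of writing $\mu$ as a sum of nonnegative measures $\mu_j$ with $\mu_j(V)=a_j$. Its value is
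$$\val(p)=W(p)+\sum_{j\ge1}f(y_j)\,d(p_j,p_{j^-}).$$
\end{definition}

\begin{lemma}\label{template}
Some placement has value at most $(1+4\e)\OPT$.
\end{lemma}

To pass from placements to trees, we let every vertex choose its own node. Given lengths $\ell_1,\ldots,\ell_k\ge0$, put $\pi_0=0$ and $\pi_j=\pi_{j^-}+(1-2y_j)\ell_j$. For a distribution $\nu$ on $V$, define
$$\Phi_\nu(p,\ell)=\sum_{j\ge1}y_j^2\,\ell_j+\E_{v\sim\nu}\ \min_j\big(d(v,p_j)+\pi_j\big).$$
This is nondecreasing in each $\ell_j$. We write $\Phi_\nu(p)$ when $\ell_j=d(p_j,p_{j^-})$ for all $j$. Since $\sum_ja_j\pi_j=\sum_{j\ge1}y_j(1-2y_j)\ell_j$, we have
\begin{equation}\label{phi}
\Phi_\mu(p,\ell)\le W(p)+\sum_{j\ge1}f(y_j)\,\ell_j.
\end{equation}

\begin{lemma}\label{realize}
There is a procedure REALIZE that, given a placement $p$ and a $p_j$-$p_{j^-}$ path of length $\ell_j$ for each $j\ge1$, makes one search and outputs a spanning tree $T$ of $G$ with $c(T)\le(1+\eta)\,\Phi_\mu(p,\ell)$. The paths may intersect arbitrarily.
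\end{lemma}

\begin{cor}\label{lipschitz}
Every placement satisfies $\OPT\le\Phi_\mu(p)\le\val(p)$. If a map from a graph with distance $d'$ to $G$ increases no distance and carries $\mu'$ to $\mu$, then $\OPT(d,\mu)\le\OPT(d',\mu')$.
\end{cor}

Each of our algorithms starts with the following procedure SETUP. It draws $o\sim\mu$, searches from $o$, and sets
$$B=\E_{v\sim\mu}\tilde d(o,v),\qquad R=7qB,\qquad U=\{v\in V\mid\tilde d(o,v)\le2R\}.$$
Thus $U$ contains the ball of radius $R$ around $o$ and lies in the ball of radius $2R$. If $B=0$, the search tree is optimal and we stop, so assume $B>0$.

\begin{lemma}\label{local}
We have $\OPT\le B$, and $B\le400\,\OPT$ with probability at least $0.99$. Moreover, for any distribution $\mu$, vertex $o$ and number $b\ge\E_{v\sim\mu}d(v,o)$, every placement of value at most $3b$ lies within distance $7qb$ of $o$.
\end{lemma}

Distances can have heavy tails, so a small sample need not estimate $\Phi_\mu$ well. The error, however, is nearly the same for all placements in $U$.

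\begin{lemma}\label{sample}
Let $\hat\mu$ be the empirical distribution of $s$ independent draws from $\mu$, and let
$$Z=\E_{v\sim\hat\mu}d(v,o)-\E_{v\sim\mu}d(v,o).$$
For a suitable $s=q^{O(1)}\log n$, with probability at least $1-\e/200$,
$$\big|\Phi_{\hat\mu}(p,\ell)-\Phi_\mu(p,\ell)-Z\big|\le\e B$$
holds simultaneously for all placements $p$ in $U$ and all lengths $\ell$.
\end{lemma}

The next lemma is the heart of this section.

\begin{lemma}\label{twocenter}
Draw $t\sim\mu$. With probability at least $\e/3$, there is a placement of value at most $\frac85(1+7\e)\OPT$ that either has a single node, or has two nodes and satisfies $p_1=t$.
\end{lemma}

Given $t$, only $O(qn)$ placements have this form. Combining Lemmas~\ref{realize} and \ref{local}--\ref{twocenter} gives our first theorem.

\begin{theorem}\label{general}
Let $\e>0$ be a constant. There is an algorithm TWO-CENTER that, on every $G$ and $\mu$, outputs a spanning tree $T$ such that
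$$c(T)\le\Big(\frac85+\e\Big)\OPT$$
with probability at least $9/10$. It can be implemented in each of the following ways.
\begin{itemize}
\item[1.] In $O((m+n\log n)\log n)$ time.
\item[2.] With $m\log^{O(1)}n$ work and $\log^{O(1)}n$ depth, if the weights and requirements are polynomially bounded integers.
\item[3.] In $O(n\log n)$ time, if $G$ is metric and each weight can be queried in constant time.
\end{itemize}
\end{theorem}

\section{Minor-free and geometric graphs}\label{secscheme}
We use the following three notions of simplicity.

\begin{definition}
The \emph{ball dimension} of $G$ is the largest number $D$ of balls $\{x\mid d(x,v_i)\le\rho_i\}$ such that all $2^D$ cells of their Venn diagram contain a vertex. The \emph{doubling dimension} is at most $D$ if every ball is covered by $2^D$ balls of half its radius. A metric graph has \emph{negative type} if $d(u,v)=\|\phi(u)-\phi(v)\|^2$ for some map $\phi$ into a Euclidean space.
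\end{definition}
Finite subsets of $\ell_1$ and $\ell_2$ have negative type \cite{DL97}. Our algorithm does not need to know $\phi$.

\begin{lemma}\label{minor}
If $G$ has no $K_h$ minor, then its ball dimension is less than $h$.
\end{lemma}

For $x,x'\in V$, define
$$\Delta(x,x')=\E_{v\sim\mu}\big|d(v,x)-d(v,x')\big|.$$
This satisfies the triangle inequality, and $\Delta\le d$. Put $\delta=\e^2B/2$. A \emph{class} is a nonempty subset of $U$ on which $\Delta\le\delta$.

\begin{lemma}\label{partition}
In each of the cases below, there is a procedure PARTITION that outputs at most $N$ subsets of $U$. For every fixed $Y\subseteq U$ with $|Y|\le2q$, with probability at least $0.97$, these subsets are classes and cover $Y$.
\begin{itemize}
\item[1.] If the ball dimension or the doubling dimension is at most a given $D\ge1$, then $N=q^{O(D)}$. The procedure makes $q^{O(D)}$ searches, whose accuracy depends only on $q$ and $D$.
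\item[2.] If $G$ is a metric graph of negative type, then $N=q^{O(q^5)}$. The procedure does $O(Nn^2)$ work in at most $N$ parallel rounds.
\end{itemize}
\end{lemma}

Moving a node within its class hardly changes the transport cost, but it can greatly change the distances between the nodes. The next lemma optimizes those distances.

\begin{lemma}\label{place}
Let $\eta\le\e^2/4$. There is a procedure PLACE that, given a template and classes $C_0,\ldots,C_k$, makes at most $2q$ searches and outputs a spanning tree $T$ with
$$c(T)\le(1+\e)^2\big(\val(p)+\e B\big)$$
for every placement $p$ of this template with $p_j\in C_j$ for all $j$.
\end{lemma}

Lemmas~\ref{template}, \ref{local} and \ref{minor}--\ref{place} yield the following theorem.

\begin{theorem}\label{scheme}
Let $0<\e\le1/2$. In each of the following cases, there is an algorithm that outputs a spanning tree $T$ such that $c(T)\le(1+\e)\OPT$ with probability at least $9/10$, within the stated time.
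\begin{itemize}
\item[1.] $G$ has no $K_h$ minor, where $h$ is fixed: time $O\big((1/\e)^{O(h/\e)}\,n\big)$.
\item[2.] $G$ has ball dimension or doubling dimension at most a given $D\ge1$: time $(1/\e)^{O(D/\e)}(m+n\log n)$.
\item[3.] $G$ is a metric graph of negative type: time $2^{\mathrm{poly}(1/\e)}\,n^2$.
\end{itemize}
If $\e$, $h$ and $D$ are constants and the weights and requirements are polynomially bounded integers, then each algorithm can be implemented with $m\log^{O(1)}n$ work and $\log^{O(1)}n$ depth.
\end{theorem}

\section{The query threshold on metric graphs}\label{secquery}
In this section $G$ is metric. An algorithm knows $\mu$, learns one distance per query, and has to output a spanning tree.

\begin{definition}
For a nonempty $S\subseteq V$, let $d^S(x,x)=0$ and
$$d^S(x,x')=\min_{t\in S}\big(d(x,t)+d(t,x')\big)\qquad(x\ne x').$$
Let $\beta$ be the least number such that $\OPT(d^S,\mu)\le\beta\,\OPT(d,\mu)$ for every metric graph and every distribution $\mu$, where $S$ is the support of $\mu$.
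\end{definition}
The function $d^S$ is the shortest path distance in the subgraph of edges that touch $S$. It is at least $d$, with equality when one of the two vertices is in $S$.

\begin{lemma}\label{betabounds}
$15/11\le\beta\le8/5$.
\end{lemma}

Querying all distances from a sample $S$ reveals $d^S$. The next theorem says that, in the worst case, subquadratically many queries give no better ratio than this information does.

\begin{theorem}\label{threshold}
Let $\e>0$ be a constant.
\begin{itemize}
\item[1.] There is a polynomial-time algorithm QUERY that makes $O(n\log n)$ queries and outputs a $(\beta+\e)$-approximation with probability at least $9/10$.
\item[2.] Every randomized algorithm that outputs a $(\beta-\e)$-approximation with probability at least $2/3$ on all metric graphs makes $\Omega(n^2)$ queries in the worst case. This holds even for uniform $\mu$ and unlimited computation.
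\end{itemize}
\end{theorem}

\section{Conclusion}\label{conclusion}
Near-linear work suffices to approximate the minimum routing cost within $8/5+\e$ on all graphs, and within $1+\e$ on minor-free and geometric graphs. For polynomially bounded integer weights, the depth is poly-logarithmic. On metric graphs, subquadratically many queries reach every ratio above $\beta$ and no ratio below it.

We have not determined the value of $\beta$, nor the best ratio attainable with near-linear work on all graphs. We also do not know how to remove the randomness without increasing the work.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{template}.]
Root an optimal tree $T$ at a centroid. For a non-root vertex $u$, let $x_u\le1/2$ be the mass of its subtree. Let $y_u$ be the largest multiple of $\e$ strictly below $x_u$, or $0$ if $x_u=0$. Then $0\le x_u-y_u\le\e$ and $y_u\le1/2-\e$. Give the root the value $y=1$.

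Let $a_u$ be $y_u$ minus the sum of the $y$-values of the children of $u$. That sum is a multiple of $\e$, and it is either zero or strictly below the mass of the subtree of $u$. Hence $a_u\ge0$, and $a_u>0$ at the root. The $a_u$ are multiples of $\e$ summing to $1$, so at most $q$ are positive. Take the subtree of $T$ spanned by the vertices with $a_u>0$, and suppress its other vertices of degree two. This gives a placement $p$ with at most $2q$ nodes, and $y$ is constant along each suppressed path.

On a tree, the cost of transporting one distribution to another is the sum, over the edges, of the weight times the difference of the two masses below the edge. Index $x$ and $y$ by parent edges. As $d\le d_T$,
$$\val(p)\le\sum_{e\in T}w(e)\big(x_e-y_e+f(y_e)\big)=\sum_{e\in T}w(e)\big(f(x_e)+x_e^2-y_e^2\big).$$
Finally, $x_e^2-y_e^2\le2\e x_e\le4\e f(x_e)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{realize}.]
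For $e\in E$, let $y_e$ be the largest $y_j$ such that the $j$th path contains $e$, or $0$ if no path does. REALIZE outputs the tree $T$ of a search from $p_0$ under the weights $w'(e)=(1-2y_e)w(e)$.

For all real $x,y$ we have $f(x)=y^2+(1-2y)x-(x-y)^2$. Root $T$ at $p_0$. By Fact~\ref{load},
$$c(T)\le\sum_{e\in T}w(e)\,y_e^2+\sum_{e\in T}w'(e)\,x_e.$$
The first sum is at most $\sum_jy_j^2\ell_j$. The second is the expected $w'$-distance in $T$ from $v\sim\mu$ to $p_0$. The $j$th path has $w'$-length at most $(1-2y_j)\ell_j$. So the $w'$-distance in $G$ from $v$ to $p_0$ is at most $d(v,p_j)+\pi_j$ for every $j$. The search loses a factor of at most $1+\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{lipschitz}.]
For the first claim, apply Lemma~\ref{realize} with shortest paths and $\eta=0$, and use (\ref{phi}). For the second, the map sends each placement to a placement of no larger value. By Lemma~\ref{template} and the first claim, $\OPT(d,\mu)\le(1+4\e)\OPT(d',\mu')$. Now let $\e\to0$.
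\end{proof}

\begin{proof}[Proof of Lemma~\ref{local}.]
The search tree costs at most $B$ by Fact~\ref{load}. The expectation of $B$ is at most $2\E_{u,v\sim\mu}d(u,v)\le4\,\OPT$, so Markov's inequality gives the second claim.

Let $\val(p)\le3b$. By the triangle inequality, $\sum_ja_j\,d(p_j,o)\le W(p)+b\le4b$, so some $p_j$ is within $4b$ of $o$. Since $f(y_j)\ge\e/2$, we also have $\sum_{j\ge1}d(p_j,p_{j^-})\le6qb$. Hence every $p_j$ is within $4b+6qb\le7qb$ of $o$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{sample}.]
The quantity to be bounded is $|\E_{\hat\mu}g-\E_\mu g|$, where
$$g(v)=\min_j\big(d(v,p_j)+\pi_j\big)-d(v,o).$$
Since $\pi_j\ge\pi_0=0$ and $d(p_j,o)\le2R$, the function $g$ takes values in $[-2R,2R]$. Truncating the $\pi_j$ at $4R$ does not change $g$. Rounding them down to multiples of $\e B/4$ changes $g$ by at most $\e B/4$ and leaves $(nq)^{O(q)}$ possible functions. By Hoeffding's inequality, each of them has sampling error above $\e B/2$ with probability at most $2\exp(-\Omega(s/q^4))$. A union bound finishes the proof.
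\end{proof}

\begin{proof}[Proof of Lemma~\ref{twocenter}.]
Let $T$ be an optimal tree, and let $A_0$ be the expected distance in $T$ from $v\sim\mu$ to a centroid. The one-node placement at that centroid has value at most $A_0$. In $A_0$, the weight of an edge is multiplied by the mass of its lighter side.

Call an edge of $T$ \emph{central} if both of its sides have mass at least $3/8$. If no edge is central, then $A_0\le\frac85\OPT$, because $x\le\frac85f(x)$ for $x\le3/8$, and we are done.

Otherwise the central edges form a path. Indeed, an edge between two central edges is central, and there are no three disjoint sets of mass at least $3/8$. Let $b_1,b_2$ be the ends of the path. Let $X_i$ be the component containing $b_i$ after the central edges are removed, so that $3/8\le\mu(X_i)\le5/8$. The \emph{far side} of a non-central edge is the side avoiding the path. The other side contains $X_1$ or $X_2$, so the far side has mass below $3/8$.

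\medskip\noindent\emph{Two more solutions.}
Put $z_i=\min\{\mu(X_i),1/2\}$. We choose a measure $\nu_i\le\mu$ of total mass $z_i$, supported on $X_i$. If $\mu(X_i)\le1/2$, it is the restriction of $\mu$ to $X_i$. Otherwise, consider the far sides inside $X_i$ of mass above $5/16$. Any two of them intersect, so they are nested, and the largest has mass below $3/8$. We take any $\nu_i$ that agrees with $\mu$ on all of them.

For $t\in X_i$, define
$$A_i(t)=\sum_v\nu_i(v)\,d_T(v,t)+\sum_v(\mu-\nu_i)(v)\,d_T(v,b_{3-i})+f(z_i)\,d_T(t,b_{3-i}).$$
Let $A_i$ be its expectation for $t\sim\nu_i/z_i$. We compute the coefficient of $w(e)$ in $A_i$. If $e$ is central and its side containing $X_i$ has mass $x_i$, the coefficient is
$$x_i-z_i+f(z_i)=x_i-z_i^2.$$
If $e$ is not central and its far side has $\mu$-mass $x$ and $\nu_i$-mass $x'$, the coefficient is
$$\frac{2x'(z_i-x')}{z_i}+(x-x')+x'(1-z_i)=x+x'\Big(2-z_i-\frac{2x'}{z_i}\Big).$$

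\medskip\noindent\emph{Averaging.}
Put $\gamma_i=1/(20z_i^2)\le16/45$. We claim that
\begin{equation}\label{mix}
(1-\gamma_1-\gamma_2)A_0+\gamma_1A_1+\gamma_2A_2\le\tfrac85\,\OPT.
\end{equation}
It suffices to compare the coefficients of each $w(e)$.

Let $e$ be central, with lighter side of mass $x\in[3/8,1/2]$ and with $X_i$ on the other side. Its coefficient on the left is $x+\gamma_i(1-2x)-1/10$. This is less than $3/8=\frac85f(3/8)$ at $x=3/8$, and it equals $2/5=\frac85f(1/2)$ at $x=1/2$. By the concavity of $f$, it is at most $\frac85f(x)$ in between.

Let $e$ be non-central, with far side of mass $x<3/8$. Put $g(x)=x(3-8x)$, so that $\frac85f(x)=x+g(x)/5$. If the far side lies in neither $X_1$ nor $X_2$, the coefficient is $x$, which is small enough. If it lies in $X_i$, we need
\begin{equation}\label{inner}
\gamma_i\,x'\Big(2-z_i-\frac{2x'}{z_i}\Big)\le\frac{g(x)}5.
\end{equation}

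Suppose first that $\mu(X_i)\le1/2$, so $x'=x$. It is enough to check the linear inequality $\gamma_i(2-z_i-2x/z_i)\le(3-8x)/5$ at the two ends of $[0,3/8]$. At $x=0$, the left side is at most $\frac{16}{45}\cdot\frac{13}8<\frac35$. At $x=3/8$, it equals $-\gamma_i(1-2z_i)(3-2z_i)/(4z_i)\le0$.

Suppose next that $\mu(X_i)>1/2$. Then $z_i=1/2$ and $\gamma_i=1/5$, and (\ref{inner}) reads $g(x')\le2g(x)$. For $x\le3/16$, this holds because $x'\le x$ and $g$ increases on $[0,3/16]$. For $3/16\le x\le5/16$, it holds because $g(x)\ge5/32$ while $g$ never exceeds $9/32$. For $x>5/16$, we have $x'=x$ by the choice of $\nu_i$. This proves (\ref{mix}).

\medskip\noindent\emph{Obtaining a placement.}
If $A_0\le\frac85\OPT$, we are done. Otherwise $A_i\le\frac85\OPT$ for some $i\in\{1,2\}$. By Markov's inequality and $\nu_i\le\mu$, a draw $t\sim\mu$ lies in $X_i$ and satisfies $A_i(t)\le\frac85(1+\e)\OPT$ with probability at least $z_i\e/(1+\e)\ge\e/3$.

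For such a $t$, let $y$ be the largest multiple of $\e$ strictly below $z_i$. Place the root at $b_{3-i}$ and a node of mass $y$ at $t$. Transport $(y/z_i)\nu_i$ to $t$ and the rest of $\mu$ to the root. The value is at most $A_i(t)+\e\,d_T(t,b_{3-i})$. This is at most $(1+5\e)A_i(t)$, because $f(z_i)>1/5$. Lastly, $(1+\e)(1+5\e)\le1+7\e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}.]
All searches have accuracy $\eta\le\e$. TWO-CENTER runs SETUP, draws $15q$ candidates for $t$ from $\mu$, and draws the sample $\hat\mu$ of Lemma~\ref{sample}. It searches from every vertex drawn.

It then considers all one-node placements in $U$, and all two-node placements in $U$ whose vertex $p_1$ is a candidate. For each of them it evaluates the formula for $\Phi_{\hat\mu}(p)$ with $\tilde d$ in place of $d$. Call the result $\tilde\Phi(p)$. It picks a minimizer $\bar p$ and runs REALIZE on it. If $\bar p$ has two nodes, the path supplied to REALIZE is the one found by the search from $\bar p_1$, whose length is $\bar\ell=\tilde d(\bar p_1,\bar p_0)$.

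Each of the following events fails with probability at most $0.01$.
\begin{itemize}
\item $B\le400\,\OPT$.
\item The conclusion of Lemma~\ref{sample} holds.
\item $Z\le100B$. This follows from Markov's inequality.
\item Some candidate admits a placement $p^*$ as in Lemma~\ref{twocenter}.
\end{itemize}
Assume all four. As $\val(p^*)\le3\,\OPT\le3B$, Lemma~\ref{local} puts $p^*$ in $U$. Therefore
$$\Phi_{\hat\mu}(\bar p,\bar\ell)\le\tilde\Phi(\bar p)\le\tilde\Phi(p^*)\le(1+\eta)\Phi_{\hat\mu}(p^*)\le(1+\eta)\big(\val(p^*)+Z+\e B\big).$$
Applying Lemma~\ref{sample} again,
$$\Phi_\mu(\bar p,\bar\ell)\le(1+\eta)\big(\val(p^*)+\e B\big)+\eta Z+\e B\le\Big(\frac85+O(\e)\Big)\OPT.$$
Lemma~\ref{realize} now gives the ratio.

There are $O(\log n)$ searches and $O(n)$ placements, and each placement is evaluated with $O(\log n)$ operations. Items 1 and 2 follow from Fact~\ref{search}. In a metric graph, a search under $w$ consists of $n-1$ queries. We run REALIZE on the subgraph of the $O(n)$ edges touching $\bar p$, which preserves all distances occurring in $\Phi_\mu(\bar p)$. This gives item 3.
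\end{proof}

\begin{proof}[Proof of Lemma~\ref{minor}.]
Suppose that $h$ balls, with centers $v_i$ and radii $\rho_i$, have no empty Venn cell. Put $e_i(x)=d(x,v_i)-\rho_i$. Let $V_i$ consist of the vertices $x$ for which $i$ is the least index minimizing $e_i(x)$.

Along a shortest path toward $v_i$, the function $e_i$ decreases at least as fast as every other $e_j$. Hence a shortest path from a vertex of $V_i$ to $v_i$ stays in $V_i$. Some vertex lies in the $i$th ball only, so $V_i$ is nonempty. It is therefore connected and contains $v_i$.

For $i\ne j$, take a vertex $x$ lying in the $i$th and $j$th balls only. Then $x\in V_i\cup V_j$, say $x\in V_i$. We have $e_j<e_l$ at $x$ for every $l\notin\{i,j\}$, and this persists along a shortest $x$-$v_j$ path. That path stays in $V_i\cup V_j$, so an edge joins $V_i$ to $V_j$. The sets $V_1,\ldots,V_h$ form a $K_h$ minor.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{partition}.]
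\emph{Ball dimension.}
A \emph{test} is a pair $(v,\theta)$, where $v\sim\mu$ and $\theta$ is independent and uniform in $[-2R,2R]$. A vertex $x\in U$ \emph{passes} it if $g_x(v)\le\theta$, where $g_x(v)=d(v,x)-d(v,o)\in[-2R,2R]$. A test separates $x$ from $x'$ with probability exactly $\Delta(x,x')/(4R)$.

Passing a test means lying in a certain ball. So the sets $\{\text{tests passed by }x\}$, for $x\in U$, form a family of VC dimension at most $D$, and their symmetric differences form a family of VC dimension $O(D)$. We use the net theorem \cite{HW87,BEHW89}: in a family of VC dimension $O(D)$, a sample of size $s=O((D/\kappa)\log(1/\kappa))$ meets every set of probability above $\kappa$, with probability at least $0.99$. Take $\kappa=\delta/(4R)=\Theta(q^{-3})$ and draw $s$ tests $(v_i,\theta_i)$. With probability at least $0.99$, vertices with the same outcomes on all tests form a class. By the Sauer--Shelah lemma, there are at most $(es/D)^D=q^{O(D)}$ outcome vectors.

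It remains to compute the outcomes from approximate distances. PARTITION searches from every $v_i$ and puts $\tilde g_x(v_i)=\tilde d(v_i,x)-\tilde d(v_i,o)$. By Markov's inequality, with probability at least $0.99$, we have $d(v_i,o)\le100sB$ for all $i$. In that event,
$$|\tilde g_x(v_i)-g_x(v_i)|\le\zeta:=\eta\,(100sB+2R)\qquad\text{for all $i$ and all $x\in U$}.$$
PARTITION discards each $x$ with $|\tilde g_x(v_i)-\theta_i|\le\zeta$ for some $i$. The computed outcomes of the other vertices are then correct, and PARTITION groups these vertices by their outcomes. If it finds too many groups, it outputs none.

In the same event, a vertex $x$ is discarded only if $|g_x(v_i)-\theta_i|\le2\zeta$ for some $i$. This happens to some $x\in Y$ with probability at most $2qs\zeta/R$. That is at most $0.01$ once $\eta$ is small enough in terms of $q$ and $D$.

\medskip\noindent\emph{Doubling dimension.}
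While some $x\in U$ is unassigned, search from $x$ and form a class from all unassigned $x'\in U$ with $\tilde d(x,x')\le\delta/2$. It is a class because $\Delta\le d$. The chosen vertices $x$ are more than $\delta/4$ apart and lie in a ball of radius $2R$. So there are $(R/\delta)^{O(D)}=q^{O(D)}$ of them.

\medskip\noindent\emph{Negative type.}
Run the same greedy procedure with $\Delta$ in place of $\tilde d$. Each round computes $\Delta(x,\cdot)$ exactly with $O(n^2)$ work. The chosen vertices are more than $\delta/2$ apart under $\Delta$. It therefore suffices to cover $U$ by $q^{O(q^5)}$ sets on which $\Delta\le\delta/2$.

Assume $\phi(o)=0$. The matrix $M=\E_{v\sim\mu}\phi(v)\phi(v)^{\mathsf T}$ is positive semidefinite and has trace at most $B$. Let $\Pi$ project onto its top $L$ eigenvectors, or onto the whole space if the dimension is smaller. The other eigenvalues are at most $B/L$. For $x,x'\in U$, put $z=\phi(x)-\phi(x')$, so that $\|z\|^2\le8R$. We have
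$$d(v,x)-d(v,x')=d(x,o)-d(x',o)-2\langle\phi(v),z\rangle.$$
By the Cauchy--Schwarz inequality, $\E|\langle\phi(v),z\rangle|\le(z^{\mathsf T}Mz)^{1/2}$. Hence
$$\Delta(x,x')\le|d(x,o)-d(x',o)|+2\sqrt B\,\|\Pi z\|+2\sqrt{8RB/L}.$$
For a suitable $L=O(q^5)$, the last term is at most $\delta/8$. Divide $[0,2R]$ into $q^{O(1)}$ intervals of length at most $\delta/8$. Divide the ball of radius $\sqrt{2R}$ in the range of $\Pi$ into $q^{O(L)}$ cells of diameter at most $\delta/(16\sqrt B)$. If $d(x,o)$ and $d(x',o)$ share an interval, and $\Pi\phi(x)$ and $\Pi\phi(x')$ share a cell, then $\Delta(x,x')\le3\delta/8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{place}.]
PLACE processes the template from the leaves up. At node $j$, for $x\in C_j$, let $F_j(x)$ be the sum of $H_i(x)$ over the children $i$ of $j$. If $j\ge1$, multiply the weights of $G$ by $f(y_j)$, and join a new vertex to each $x\in C_j$ by an edge of weight $F_j(x)$. Search from the new vertex, and let $H_j(v)$ be the distance found to $v\in V$.

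Choose $p'_0\in C_0$ minimizing $F_0$. Then go down the template. Given $p'_{j^-}$, follow the $j$th search tree from $p'_{j^-}$ toward the new vertex, and let $p'_j\in C_j$ be the last vertex before it. This gives a placement $p'$ and paths in $G$ whose lengths $\ell_j$ satisfy $\sum_jf(y_j)\ell_j=F_0(p'_0)$. PLACE runs REALIZE on them.

Let $p$ be any placement in the given classes. The $j$th search guarantees
$$H_j(p_{j^-})\le(1+\eta)\big(F_j(p_j)+f(y_j)\,d(p_j,p_{j^-})\big).$$
By induction and $(1+\eta)^{2q}\le1+\e$,
$$F_0(p'_0)\le F_0(p_0)\le(1+\e)\sum_{j\ge1}f(y_j)\,d(p_j,p_{j^-}).$$
Now use for $p'$ the measures $\mu_j$ that attain $W(p)$. Each is at most $\mu$, so
$$W(p')\le W(p)+\sum_j\Delta(p_j,p'_j)\le W(p)+2q\delta=W(p)+\e B.$$
Lemma~\ref{realize} and (\ref{phi}) complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{scheme}.]
Run SETUP and PARTITION. Run PLACE for every template and every assignment of the output sets to its nodes. Evaluate the resulting trees and the search tree of SETUP by Fact~\ref{load}, and output the cheapest.

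The placement $p$ of Lemma~\ref{template} lies in $U$ by Lemma~\ref{local}. With probability at least $0.96$, we have $B\le400\,\OPT$, and PARTITION outputs classes covering the vertices of $p$. By Lemma~\ref{place}, one of the trees then costs at most
$$(1+\e)^2\big((1+4\e)\OPT+\e B\big)=(1+O(\e))\OPT.$$

There are $2^{O(q)}$ templates up to isomorphism, so PLACE is called $2^{O(q)}N^{2q}$ times. Each call makes at most $2q$ searches and does $O(qm)$ other work. The bounds now follow from Lemma~\ref{partition} and Fact~\ref{search}. For item 1, we use Lemma~\ref{minor}, the bound $m=O(n)$, and the fact that adding a vertex to $G$ creates no $K_{h+1}$ minor.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{betabounds}.]
Let $S$ be the support of $\mu$. The value of a placement from Lemma~\ref{twocenter} involves only pairs that touch $S$, so it is the same under $d^S$. Corollary~\ref{lipschitz} and $\e\to0$ give $\beta\le8/5$.

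For the lower bound, take the metric of the following tree. A vertex $u$ is joined to $b_1,b_2,b_3$ by edges of weight $4$. Each $b_i$ is joined to a set $X_i$ of $N$ leaves by edges of weight $1$. Let $\mu$ be uniform on $S=X_1\cup X_2\cup X_3$. The tree itself shows that $\OPT(d,\mu)\le1+3\cdot4\cdot\frac29=\frac{11}3$.

Let $\lambda_i(x)$ be the distance from $x$ to any vertex of $X_i$ other than $x$. It is $1$ at $b_i$, $2$ on $X_i$, $5$ at $u$, and at least $9$ elsewhere. A placement occupies at most $2q$ leaves. So its value under $d^S$ is at least
$$\sum_{i,j}\mu_j(X_i)\,\lambda_i(p_j)+\sum_{j\ge1}f(y_j)\,d^S(p_j,p_{j^-})-\frac{4q}{3N}.$$
Regard the numbers $\mu_j(X_i)\ge0$ as variables, subject only to $\sum_j\mu_j(X_i)=1/3$. The $y_j$ are linear in them, so the expression is concave. It is therefore minimized when each $X_i$ is sent entirely to one node, placed at some $x_i$. In that case, $f(y_j)=2/9$ on the subtree of the template that spans these three nodes. Let their median node be placed at $x$. Then the two sums are at least $\tau_1+\tau_2+\tau_3$, where
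$$\tau_i=\tfrac13\lambda_i(x_i)+\tfrac29\,d^S(x_i,x).$$

Suppose $x=u$. As $d^S(b_i,u)=6$, we get $\tau_i=5/3$ for $x_i\in\{u,b_i\}$, $\tau_i=16/9$ for $x_i\in X_i$, and $\tau_i\ge3$ otherwise. The total is at least $5$.

Suppose instead, by symmetry, that $x\in X_1\cup\{b_1\}$. Then $\tau_1\ge1/3$. For $i\ne1$, we get $\tau_i\ge7/3$ for $x_i\in X_i\cup\{b_i\}$, because $d^S(x_i,x)\ge9$. We get $\tau_i\ge25/9$ for $x_i=u$, and $\tau_i\ge3$ otherwise. Again the total is at least $5$.

By Lemma~\ref{template}, $(1+4\e)\OPT(d^S,\mu)\ge5-4q/(3N)$. Letting $N\to\infty$ and then $\e\to0$ gives $\beta\ge15/11$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{threshold}.]
\emph{Item 1.}
QUERY runs SETUP with exact distances, so $B=\E_{v\sim\mu}d(v,o)$ and $U$ is the ball of radius $2R$. It draws the sample $\hat\mu$ of Lemma~\ref{sample} until $Z\le\e B$, making at most $10q$ attempts. Testing this condition needs no new query. By Markov's inequality, an attempt succeeds with probability at least $\e/2$. So some attempt succeeds with probability at least $0.99$, and the accepted sample violates the conclusion of Lemma~\ref{sample} with probability at most $0.01$. We assume that neither failure occurs and that $B\le400\,\OPT$. (If no attempt succeeds, QUERY outputs a star.)

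Let $S$ be the support of $\hat\mu$. QUERY reads all distances from $S$, which determine $d^S$. For a placement $p$, put $\ell^S_j=d^S(p_j,p_{j^-})$. By exhaustive search, QUERY finds a placement $\bar p$ in $U$ minimizing $\Phi_{\hat\mu}(p,\ell^S)$. It reads all distances from the vertices of $\bar p$. It then runs REALIZE on the subgraph of edges touching those vertices, with direct edges as the paths. This takes $O(n\log n)$ queries and $n^{O(q)}$ time. The output $T$ satisfies
$$c(T)\le\Phi_\mu(\bar p)\le\Phi_\mu(\bar p,\ell^S)\le\Phi_{\hat\mu}(\bar p,\ell^S)-Z+\e B.$$

Put $\beta'=(1+4\e)\beta$, so that $1\le\beta'\le3$. By Lemma~\ref{template} and the definition of $\beta$, some placement has value at most $\beta'\,\OPT(d,\hat\mu)$ with respect to $d^S$ and $\hat\mu$. Its value with respect to $d$ and $\hat\mu$ is no larger. Also,
$$\OPT(d,\hat\mu)\le\E_{v\sim\hat\mu}d(v,o)\le(1+\e)B.$$
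Lemma~\ref{local}, applied to $\hat\mu$ with $b=(1+\e)B$, puts this placement in $U$. By (\ref{phi}), and since $d^S=d$ on pairs touching $S$,
$$\Phi_{\hat\mu}(\bar p,\ell^S)\le\beta'\,\OPT(d,\hat\mu).$$

Let $p^*$ be the placement of Lemma~\ref{template} for $d$ and $\mu$. It lies in $U$, so Corollary~\ref{lipschitz} and Lemma~\ref{sample} give
$$\OPT(d,\hat\mu)\le\Phi_{\hat\mu}(p^*)\le(1+4\e)\OPT+Z+\e B.$$
Together with $Z\le\e B$, these inequalities yield
$$c(T)\le\beta'(1+4\e)\OPT+(\beta'-1)Z+(\beta'+1)\e B\le(\beta+O(\e))\OPT.$$

\medskip\noindent\emph{Item 2.}
Fix a metric $d$ on a finite set $Q$ and a distribution $\mu$ with support $S$ such that
$$\OPT(d^S,\mu)>(\beta-\e)\,\OPT(d,\mu).$$
Let $\gamma>0$ be a small constant and let $n$ be large. Form $V$ from $n_a\ge\gamma n$ copies of each $a\in Q$, where $\sum_an_a=n$ and the distribution $\mu'(a)=n_a/n$ is within $O(\gamma)$ of $\mu$. Implied constants may depend on the fixed instance. Let $\psi:V\to Q$ send each copy to its original, and give $V$ the uniform distribution. For distinct $x,x'\in V$, put
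$$d_0(x,x')=\min_{t\in S}\big(d(\psi x,t)+d(t,\psi x')\big).$$
Mark one copy of each $a\in Q$, uniformly and independently. Let $d_1(x,x')=d(\psi x,\psi x')$ if both vertices are marked, and $d_1(x,x')=d_0(x,x')$ otherwise.

Both functions obey the triangle inequality. Indeed, each is at least $d(\psi x,\psi x')$ everywhere. A two-edge path from $x$ to $x'$ in which some edge has its $d_0$-length projects to a walk through $S$, so its length is at least $d_0(x,x')$. In every other two-edge path, all three vertices are marked.

The map $\psi$ from $(V,d_0)$ to $(Q,d^S)$ increases no distance. By Corollary~\ref{lipschitz}, the optimum under $d_0$ is at least $\OPT(d^S,\mu')$. Under $d_1$, copy an optimal tree for $(d,\mu')$ onto the marked vertices, and attach every other vertex to the marked copy of its original. These attachments have length zero for copies of $S$, and the remaining vertices have mass $O(\gamma)$. So the optimum under $d_1$ is at most $\OPT(d,\mu')+O(\gamma)$. The optimum on $Q$ is continuous in the distribution. Hence, for small enough $\gamma$, the optimum under $d_0$ exceeds $\beta-\e$ times the optimum under $d_1$, whichever copies are marked.

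Consider an algorithm that makes at most $\gamma^2n^2/10$ queries. Fix its random choices and run it on $d_0$. The queried pairs and the output edges number at most $\gamma^2n^2/10+n$. Each of them has both ends marked with probability at most $1/(\gamma n)^2$. So with probability at least $4/5$, none does. In that event the algorithm behaves identically on $d_1$, and its tree has the same cost under $d_1$ as under $d_0$. That tree is not a $(\beta-\e)$-approximation for $d_1$. By averaging, the algorithm succeeds with probability at most $1/5$ on some $d_1$.
\end{proof}

\end{document}
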